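# Online Algorithms with Ergodic Samples: The Critical Step Size Exponents 1 and 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the last iterate of the regularized online algorithm in a reproducing kernel Hilbert space when the samples are only stationary and ergodic. The regularization parameter is fixed, the loss is convex with a locally Lipschitz derivative, and the gradient noise at the minimizer is nonzero. The step sizes are deterministic, non-summable and below the usual stability bound. We ask which of them give convergence for all ergodic samples with a given marginal. For convergence in expectation we give a necessary and sufficient condition. Nonincreasing step sizes give almost sure convergence exactly when $\eta_t=O(1/t)$.

Our main results allow the algorithm to skip samples according to a fixed timetable. Every nonincreasing, square summable step sequence has a timetable that gives almost sure convergence for all ergodic samples at once. Conversely, if a step sequence has such a timetable, then its first $k$ terms sum to $o(\sqrt k)$. Thus steps of order $k^{-\theta}$, $0\le\theta\le1$, have such a timetable if and only if $\theta>1/2$.

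**Keywords and Phrases:** Online learning algorithm, reproducing kernel Hilbert space, ergodic samples, Robbins–Monro conditions, almost sure convergence

**AMS Subject Classification Numbers:** 68T05, 62L20, 37A30.

## 1 Introduction

This paper concerns the step sizes for which a regularized online algorithm converges on dependent samples. We first fix the setting. Let $X$ be a compact metric space, $Y\subset\mathbb R$ a bounded Borel set and $\rho$ a probability measure on $Z=X\times Y$. Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$, and write $K_x=K(x,\cdot)$. For a convex loss $V$ and a parameter $\lambda>0$, the *regularization function* of $\rho$ is

$$f_\lambda=\arg\min_{f\in\mathcal H_K}\Big\{\int_Z V(y,f(x))\,d\rho+\frac\lambda2\|f\|_K^2\Big\}.\tag{1.1}$$

Given samples $z_t=(x_t,y_t)$ with law $\rho$ and step sizes $\eta=(\eta_t)$, the online algorithm is

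$$f_1=0,\qquad f_{t+1}=f_t-\eta_t\big(V'(y_t,f_t(x_t))K_{x_t}+\lambda f_t\big),\tag{1.2}$$

where $V'$ is the derivative in the second variable.

For independent samples, Ying [17] proved that $\mathbb E\|f_T-f_\lambda\|_K\to0$ under the Robbins–Monro conditions [12]

$$\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2<\infty.\tag{1.3}$$

He also obtained rates for steps of order $t^{-\theta}$ with $1/2<\theta\le1$. For independent samples the exponent $1/2$ is not a real boundary: every $\theta\in(0,1]$ gives convergence, both in expectation [11, 18] and almost surely [2].

Ying's proof is a summation by parts along each sample path, and independence enters only through one random series. This suggests removing independence altogether. We assume only that $(z_t)$ is stationary and ergodic with marginal $\rho$, and look for deterministic step sizes that work for all such samples. We allow $\eta_t=0$, which means that the sample $z_t$ is skipped. Skipping samples is a standard way of handling dependence.

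Under the assumptions of Section 2 (a smooth loss, nonzero gradient noise and a cap on the steps), almost sure convergence has two critical exponents. If every sample is used, only $\theta=1$ works. If samples may be skipped according to a fixed timetable, the exponents that can be made to work are exactly $1/2<\theta\le1$. So the range given by (1.3), which is not sharp for independent samples, is sharp for this problem.

The reason is arithmetic. Informally, a stretch of steps with sum one near the $k$-th update contains about $k^\theta$ updates, and it is preceded by about $k^{1-\theta}$ such stretches. Almost sure convergence forces these stretches onto geometrically separated time scales. A pigeonhole argument on frequencies then shows that a typical stretch needs many more updates than there are scales.

## 2 Reduction of the online scheme and main results

We use the class of losses introduced in [17].

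**Definition 1.** *A Borel function $V:Y\times\mathbb R\to\mathbb R_+$ is admissible if it is convex and differentiable in its second variable, $V(\cdot,0)$ and $V'(\cdot,0)$ are bounded, and $V'(y,\cdot)$ is Lipschitz on each bounded interval, uniformly in $y$.*

The least square, logistic and exponential losses are admissible, as is $(1-ys)_+^q$ for $q\ge2$.

Put $\kappa=\sup_x\sqrt{K(x,x)}$ and $B=\kappa\sup_y|V'(y,0)|/\lambda$. Let $M$ be a Lipschitz constant of all $V'(y,\cdot)$ on $[-\kappa B,\kappa B]$, and let $\mu=\kappa^2M+\lambda$. The gradient noise at $f_\lambda$ is

$$\xi(z)=V'(y,f_\lambda(x))K_x+\lambda f_\lambda.$$

The optimality condition for (1.1) says that $\int\xi\,d\rho=0$. Since $x\mapsto K_x$ is continuous, $\xi$ takes its values in a compact subset of $\mathcal H_K$.

Throughout the paper $V$ is admissible, $\lambda>0$ is fixed, $\eta$ is deterministic, and

$$\int_Z\|\xi\|_K^2\,d\rho>0,\qquad 0\le\eta_t\le\frac1\mu,\qquad\sum_t\eta_t=\infty.\tag{2.1}$$

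For a finite interval $I$ of positive integers, set $\eta(I)=\sum_{t\in I}\eta_t$ and $\mathcal S_I=\sum_{t\in I}\eta_t\xi(z_t)$. Set also $\mathcal R_t=f_t-f_\lambda$. The following lemma is a localized form of the reduction in [17].

**Lemma 1.** *For every sample path, $\|\mathcal R_t\|_K\le2B$ for all $t$. Moreover, for every interval $I=[p,q]$,*

$$\|\mathcal R_{q+1}\|_K\le2Be^{-\lambda\eta(I)}+\|\mathcal S_I\|_K+\mu\sum_{t\in I}\eta_t\|\mathcal S_{[p,t-1]}\|_K,\tag{2.2}$$

$$\|\mathcal S_I\|_K\le\|\mathcal R_p\|_K+\|\mathcal R_{q+1}\|_K+\mu\sum_{t\in I}\eta_t\|\mathcal R_t\|_K.\tag{2.3}$$

*Proof.* Monotonicity of $V'$ gives
$$\lambda\|f_\lambda\|_K^2=-\int V'(y,f_\lambda(x))f_\lambda(x)\,d\rho\le-\int V'(y,0)f_\lambda(x)\,d\rho,$$
so $\|f_\lambda\|_K\le B$.

If $f$ and $g$ have norm at most $B$, then $V'(y,f(x))-V'(y,g(x))=c\,(f-g)(x)$ for some $c\in[0,M]$. The self-adjoint operator $\mathcal A=c\langle\cdot,K_x\rangle_KK_x+\lambda\,\mathrm{Id}$ has spectrum in $[\lambda,\mu]$, so $\|\mathrm{Id}-\eta_t\mathcal A\|\le1-\lambda\eta_t$.

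Taking $g=0$ shows that $\|f_t\|_K\le B$ implies $\|f_{t+1}\|_K\le(1-\lambda\eta_t)B+\eta_t\lambda B=B$. This proves the first claim. Taking $g=f_\lambda$ gives operators $\mathcal A_t$ of the above form with

$$\mathcal R_{t+1}=(\mathrm{Id}-\eta_t\mathcal A_t)\mathcal R_t-\eta_t\xi(z_t).$$

Summing over $t\in I$ yields (2.3). The vectors $D_t=\mathcal R_t+\mathcal S_{[p,t-1]}$ satisfy $D_p=\mathcal R_p$ and
$$D_{t+1}=(\mathrm{Id}-\eta_t\mathcal A_t)D_t+\eta_t\mathcal A_t\mathcal S_{[p,t-1]}.$$
Iterating this identity yields (2.2). □

Let $\mathcal I(p,L)$ be the family of finite intervals $I\subset[p,\infty)$ with $\eta(I)\le L$. We say that $\eta$ *averages* a sequence $(v_t)$ of scalars or vectors if

$$\lim_{p\to\infty}\ \sup_{I\in\mathcal I(p,L)}\Big\|\sum_{t\in I}\eta_tv_t\Big\|=0\qquad\text{for every }L>0.\tag{2.4}$$

It averages a random sequence *in mean* if (2.4) holds with $\mathbb E\|\cdot\|$ in place of $\|\cdot\|$. We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=\exp(2\pi\sqrt{-1}\,x)$.

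**Definition 2.** *The sequence $\eta$ is universal in expectation if $\mathbb E\|f_T-f_\lambda\|_K\to0$ for every stationary ergodic sample with marginal $\rho$. It is almost surely universal if $\|f_T-f_\lambda\|_K\to0$ almost surely for every such sample.*

By bounded convergence, the second property implies the first. Our first theorem shows that, subject to (2.1), neither depends on the loss, the kernel, $\lambda$ or $\rho$.

**Theorem 1.** *Assume (2.1).*

*(a) $\eta$ is universal in expectation if and only if it averages $(e(t\alpha))_t$ for every $0<\alpha<1$.*

*(b) $\eta$ is almost surely universal if and only if it averages almost every path of each bounded, real, stationary ergodic sequence with mean zero.*

For monotone steps both criteria become explicit.

**Theorem 2.** *Assume (2.1) and let $\eta$ be nonincreasing.*

*(a) $\eta$ is universal in expectation if and only if $\eta_t\to0$.*

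*(b) $\eta$ is almost surely universal if and only if $\sup_tt\eta_t<\infty$.*

*(c) Suppose that $\eta_t\to0$ and $\sup_tt\eta_t=\infty$. Let $\rho'$ be any probability measure with bounded density with respect to $\rho$, and let $\tilde f_\lambda$ be its regularization function. Then there is a stationary $\beta$-mixing sample with marginal $\rho$ for which $\liminf_T\|f_T-\tilde f_\lambda\|_K=0$ almost surely.*

We now come to the main results. Given positive numbers $(a_k)$ and integers $1\le\tau_1<\tau_2<\cdots$, the *thinning* of $(a_k)$ with timetable $(\tau_k)$ is defined by $\eta_{\tau_k}=a_k$ and $\eta_t=0$ at all other times.

**Theorem 3.** *Let $1/\mu\ge a_1\ge a_2\ge\cdots>0$ satisfy $\sum a_k=\infty$ and $\sum a_k^2<\infty$. Then some thinning of $(a_k)$ is almost surely universal.*

*More precisely, cut $\mathbb N$ into consecutive intervals $P_k$ of lengths $\lceil\exp(a_1+\cdots+a_k)\rceil$, and choose $\tau_k\in P_k$ uniformly and independently. Then almost every outcome is an almost surely universal timetable.*

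The exceptional set of timetables in Theorem 3 depends only on $(a_k)$. Thus one fixed timetable serves all ergodic samples.

The converse needs no monotonicity. Let $\Gamma_T=\sum_{t\le T}\eta_t$, and let $U_T=\#\{t\le T:\eta_t>0\}$ be the number of updates up to time $T$.

**Theorem 4.** *Assume (2.1). If $\eta$ is almost surely universal, then*

$$\Gamma_T=O(\log T)\qquad\text{and}\qquad\Gamma_T=o\big(\sqrt{U_T}\big).$$

Theorems 1 and 2 are proved in Section 3, Theorem 3 in Section 4 and Theorem 4 in Section 5. Together they settle the case of polynomial steps.

**Corollary 1.** *Assume that the gradient noise is nonzero. Let $a_k=ck^{-\theta}$ with $0<c\le1/\mu$ and $0\le\theta\le1$.*

*(i) The steps $\eta_t=a_t$ are universal in expectation if and only if $\theta>0$.*

*(ii) They are almost surely universal if and only if $\theta=1$.*

*(iii) Some thinning of $(a_k)$ is almost surely universal if and only if $\theta>1/2$.*

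*Proof.* Parts (i) and (ii) follow from Theorem 2, and sufficiency in (iii) from Theorem 3. If $\theta\le1/2$, every thinning has $U_{\tau_k}=k$ and $\Gamma_{\tau_k}\ge c\sqrt k$, which Theorem 4 excludes. □

Neither bound in Theorem 4 can be improved. The first is attained by $\eta_t=c/t$. For the second, let $\epsilon_k\to0$ be positive, and pick $k_1<k_2<\cdots$ with $\sum_i\epsilon_{k_i}<\infty$. For small $c$, the sequence
$$a_k=c\Big(\frac1k+\sum_{i:\,k_i\ge k}\epsilon_{k_i}k_i^{-1/2}\Big)$$
satisfies the hypotheses of Theorem 3, and its first $k_i$ terms sum to at least $c\,\epsilon_{k_i}\sqrt{k_i}$.

These results have two limitations. First, the thinning is necessarily severe. For $1/2<\theta<1$, Theorem 4 forces $\log\tau_k$ to grow at least like $k^{1-\theta}$, and this is the order used in Theorem 3. Second, Theorems 3 and 4 leave undecided sequences such as $(k\log k)^{-1/2}$, which are not square summable but have partial sums $o(\sqrt k)$.

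In [11], Lei and Zhou give necessary and sufficient step size conditions for convergence in expectation with independent samples. Online algorithms with dependent samples are analyzed in [6, 7, 14] under quantitative mixing or convergence assumptions, and [6] skips samples at a spacing determined by the mixing time. Offline kernel methods are treated under a law of large numbers in [15]. Almost sure convergence for ergodic samples with steps of order $1/t$ is classical; see [8] for linear regression.

Condition (2.4) is the Kushner–Clark condition [10], whose necessity for stochastic approximation is studied in [16]. The spectral argument for Theorem 1(a) is standard for weighted ergodic averages [13]. The obstruction in Theorem 2(b) and in Lemma 6 below is the one found for moving averages by Bellow, Jones and Rosenblatt [1]. Theorems 1 and 2 combine these ideas with the reduction of [17].

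Random sparse sampling in ergodic theorems goes back to Bourgain [3], and our proof of Theorem 4 uses his entropy criterion [4]. The closest work we know is that of Jones, Lacey and Wierdl [9], which asks how sparse a sequence can be if its ordinary Cesàro averages converge. For $\theta<1$ the online algorithm effectively averages only the last $k^\theta$ of its $k$ samples, so those results do not decide our question. To our knowledge Theorems 3 and 4 are new even for the recursive estimation of a scalar mean.

## 3 General Convergence Results

We begin with two consequences of summation by parts.

**Lemma 2.** *On a given sample path, $f_T\to f_\lambda$ if and only if $\eta$ averages $(\xi(z_t))$. Likewise, $\mathbb E\|f_T-f_\lambda\|_K\to0$ if and only if $\eta$ averages $(\xi(z_t))$ in mean.*

*Proof.* Necessity follows from (2.3). For sufficiency fix $L$, and for large $q$ let $p$ be the largest integer with $\eta([p,q])\ge L$. Then $\eta([p,q])\le L+1/\mu$, and $p\to\infty$ as $q\to\infty$. By (2.2), $\limsup_q\|\mathcal R_{q+1}\|_K\le2Be^{-\lambda L}$. Now let $L\to\infty$.

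For the second statement, take expectations in (2.2) and (2.3) and argue in the same way. □

**Lemma 3.** *Suppose that $\eta$ is nonincreasing and $t\eta_t\le C$. Then $\eta$ averages every real sequence $(u_t)$ with $u_1+\cdots+u_t=o(t)$.*

*Proof.* Let $v_t=u_1+\cdots+u_t$, and suppose that $|v_t|\le\epsilon t$ for $t\ge p-1$. We have
$$\sum_{t=p}^q\eta_tu_t=\eta_qv_q-\eta_pv_{p-1}+\sum_{t=p}^{q-1}(\eta_t-\eta_{t+1})v_t.$$
Since $q\eta_q+\sum_{t=p}^{q-1}(\eta_t-\eta_{t+1})t=p\eta_p+\sum_{t=p+1}^q\eta_t$, the absolute value of this sum is at most $\epsilon(2C+\eta([p,q]))$. □

**Proof of Theorem 1.** *Sufficiency in (a).* By Herglotz's theorem there is a finite measure $\nu$ on $\mathbb T$ such that, for all $I$,
$$\mathbb E\|\mathcal S_I\|_K^2=\int_{\mathbb T}\Big|\sum_{t\in I}\eta_te(t\alpha)\Big|^2d\nu(\alpha).$$
The mean ergodic theorem gives $\nu(\{0\})=0$. The supremum of the integrand over $I\in\mathcal I(p,L)$ is at most $L^2$, and it tends to zero for $\alpha\ne0$. Dominated convergence and Lemma 2 give the claim.

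*Sufficiency in (b).* Almost surely, $\eta$ averages each coordinate of $(\xi(z_t))$ in a fixed orthonormal basis of the separable space $\mathcal H_K$. The range of $\xi$ is relatively compact, so $\xi$ is a uniform limit of its projections on finitely many coordinates. Hence $\eta$ averages $(\xi(z_t))$ almost surely, and Lemma 2 applies.

*Necessity.* By (2.1) there is $g\in\mathcal H_K$ such that $h=\langle\xi,g\rangle_K$ satisfies

$$|h|\le1,\qquad\int h\,d\rho=0,\qquad c_0:=\int h^2d\rho>0.\tag{3.1}$$

Let $u=(u_t)$ be real, stationary and ergodic, with mean zero and $|u_t|\le1$. Given $u$, draw the $z_t$ independently with laws $(1+u_th)\rho$. The marginal of $z_t$ is $\rho$. The sample is a factor of the product of $u$ with an i.i.d. sequence, so it is stationary and ergodic. Moreover,
$$c_0\sum_{t\in I}\eta_tu_t=\mathbb E\big[\langle\mathcal S_I,g\rangle_K\,\big|\,u\big].$$

If $\eta$ is almost surely universal, Lemma 2 and conditional bounded convergence show that $\eta$ averages $u$ almost surely. This completes (b).

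If $\eta$ is universal in expectation, the same identity shows that it averages $u$ in mean. Take $u_t=\cos2\pi(x+t\alpha)$, with $x$ Haar distributed on the closed subgroup of $\mathbb T$ generated by $\alpha$. This sequence is ergodic with mean zero, and for $\eta(I)\le L$,
$$\frac12\Big|\sum_{t\in I}\eta_te(t\alpha)\Big|^2\le\mathbb E\Big|\sum_{t\in I}\eta_tu_t\Big|^2\le L\,\mathbb E\Big|\sum_{t\in I}\eta_tu_t\Big|.$$
This completes (a). □

Taking one-point intervals in Theorem 1(a), we see that every universal sequence tends to zero.

**Proof of Theorem 2.** Summation by parts gives $|\sum_{t=p}^q\eta_te(t\alpha)|\le\eta_p/\sin\pi\alpha$. Together with Theorem 1(a) and the last remark, this proves (a). Sufficiency in (b) follows from Birkhoff's theorem, Lemma 3 and Theorem 1(b).

We next prove (c). Choose $0<\epsilon\le1/2$ with $\epsilon\rho'\le\rho$. Choose times $t_i$, $i\ge1$, such that $t_i\eta_{t_i}\ge8^i$, $\eta_{t_i}\le1/2$, and the integers $m_i=\lceil i/\eta_{t_i}\rceil$ increase strictly.

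Cut time into blocks by a stationary renewal process. A block has length $m_i$ with probability $\epsilon2^{-i}/m_i$, and length one with the remaining probability. The mean length lies in $[1,3/2]$. Hence a given time belongs to a block of length greater than one with some probability $\epsilon'\le\epsilon$.

Given the blocks, draw the samples independently. Use $\rho'$ in the long blocks and $(\rho-\epsilon'\rho')/(1-\epsilon')$ in the others. The marginal is then $\rho$. The length of the current block and the position in it form a stationary, irreducible, aperiodic Markov chain with countably many states. This chain is $\beta$-mixing [5], and therefore so is the sample.

By the law of large numbers, almost surely the first $\lfloor t_i/2\rfloor$ complete blocks lie in $[1,t_i]$ for all large $i$. The probability that none of them has length $m_i$ is at most $\exp(-\epsilon4^i/(8i))$, which is summable. So almost surely, for all large $i$, the interval $[1,t_i]$ contains a block of length $m_i$. By monotonicity, the steps in this block sum to at least $i$. These blocks are distinct, so they move to infinity. Let $q_i$ be their right endpoints.

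Condition on the blocks and fix $L$. For large $i$, the $i$-th of these blocks has a final segment $I=[p,q_i]$ with $L\le\eta(I)\le L+1$. Apply (2.2) with $\rho'$ in place of $\rho$; the constants $B$ and $\mu$ are unchanged. On $I$ the noise terms are independent, bounded and centered, so all sums $\mathcal S$ in (2.2) have expected norm $O(\sqrt{(L+1)\eta_p})$. Therefore
$$\limsup_i\mathbb E\big[\|f_{q_i+1}-\tilde f_\lambda\|_K\,\big|\,\text{blocks}\big]\le2Be^{-\lambda L}.$$
Letting $L\to\infty$ and using Fatou's lemma proves (c).

For necessity in (b) we may assume $\eta_t\to0$, by (a). Apply (c) to $\rho'=(1+h)\rho$, with $h$ from (3.1). Since $\int\langle\xi,g\rangle_K\,d\rho'=c_0\ne0$, we have $\tilde f_\lambda\ne f_\lambda$. □

## 4 Convergence Analysis under Thinning

In this section $(a_k)$, $P_k$ and $\tau_k$ are as in Theorem 3. Put
$$g_k=a_1+\cdots+a_k,\qquad b_k=\lceil e^{g_k}\rceil,\qquad t_k=b_1+\cdots+b_k=\max P_k.$$
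Since $a_ie^{g_i}\le e^{a_1}(e^{g_i}-e^{g_{i-1}})$ and $(a_k)$ is nonincreasing,

$$a_kt_k\le2\sum_{i\le k}a_ie^{g_i}\le2e^{a_1}e^{g_k}.\tag{4.1}$$

The expected step sizes are $\bar\eta_t=a_k/b_k$ for $t\in P_k$. They are nonincreasing, and (4.1) gives $t\bar\eta_t\le2e^{a_1}$. Thus Lemma 3 applies to $\bar\eta$, and it remains to compare $\eta$ with $\bar\eta$.

For $r\ge0$ let $G_r=\{k:2^{-r-1}a_1<a_k\le2^{-r}a_1\}$. These sets are finite intervals, and square summability means that

$$\sum_r4^{-r}|G_r|<\infty.\tag{4.2}$$

Fix $q\in\mathbb N$. Cut each $G_r$ into *cells* of $\lceil2^r/q\rceil$ consecutive indices, the last cell possibly being shorter. The number of cells in $G_r$ is $N_r\le q2^{-r}|G_r|+1$. For a cell $C\subset G_r$, the mass $a(C)=\sum_{k\in C}a_k$ is at most $a_1(1/q+2^{-r})$. Define

$$Z_C(\alpha)=\sum_{k\in C}a_k\Big(e(\tau_k\alpha)-\frac1{b_k}\sum_{t\in P_k}e(t\alpha)\Big),\qquad\Psi_r(\alpha)=\sum_{C\subset G_r}\frac{|Z_C(\alpha)|^2}{a(C)}.$$

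The point of the next lemma is that the cells are summed before the maximum over $\alpha$ is taken. The cost of the maximum is then paid once for each $G_r$, rather than once for each cell.

**Lemma 4.** *For almost every timetable and every $q$, we have $\sum_r\max_\alpha\Psi_r(\alpha)<\infty$.*

*Proof.* Fix $q$, $\alpha$ and a nonempty $G_r$. For a cell $C\subset G_r$ let
$$v_C=\sum_{k\in C}a_k^2\le a_12^{-r}a(C).$$
If $W$ is the real or imaginary part of $Z_C(\alpha)$, Hoeffding's lemma gives $\mathbb Ee^{sW}\le e^{s^2v_C/2}$ for all real $s$. Averaging over a Gaussian $s$ gives $\mathbb Ee^{W^2/(4v_C)}\le\sqrt2$. By the Cauchy–Schwarz inequality, $\mathbb E\exp(|Z_C(\alpha)|^2/(8v_C))\le\sqrt2$. Different cells are independent, so

$$\mathbb E\exp\Big(\frac{2^r\Psi_r(\alpha)}{8a_1}\Big)\le2^{N_r/2}.\tag{4.3}$$

The function $\Psi_r$ is a nonnegative trigonometric polynomial of degree less than $D_r=\max_{k\in G_r}t_k$. By Bernstein's inequality, its maximum is at most twice its maximum over $7D_r$ equally spaced points. Summing (4.3) over these points and using Jensen's inequality, we obtain

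$$\mathbb E\max_\alpha\Psi_r(\alpha)\le16a_12^{-r}\big(N_r+\log(7D_r)\big).\tag{4.4}$$

By (4.1), there is a constant $c_1$ depending only on $a_1$ such that
$$\log(7D_r)\le c_1+r+a_1\sum_{i\le r}2^{-i}|G_i|.$$
Also, $\sum_r2^{-r}\sum_{i\le r}2^{-i}|G_i|=2\sum_i4^{-i}|G_i|$. Hence (4.2) and the bound on $N_r$ show that the right side of (4.4) is summable in $r$. There are only countably many $q$, so the lemma follows. □

**Proof of Theorem 3.** Fix a timetable with the property in Lemma 4. Let $(u_t)$ be any real stationary ergodic sequence with mean zero and $|u_t|\le1$. Put
$$\bar u_k=\frac1{b_k}\sum_{t\in P_k}u_t,\qquad Z_C[u]=\sum_{k\in C}a_k(u_{\tau_k}-\bar u_k).$$
If $\nu$ is the spectral measure of $u$, then
$$\mathbb E\sum_C\frac{|Z_C[u]|^2}{a(C)}=\int_{\mathbb T}\sum_r\Psi_r\,d\nu<\infty.$$
So almost surely the series $\sum_C|Z_C[u]|^2/a(C)$ converges for every $q$.

Let $I\in\mathcal I(p,L)$ and $I'=\{k:\tau_k\in I\}$. We may assume that $I'$ is nonempty. It is an interval with $\sum_{k\in I'}a_k\le L$, and its left endpoint tends to infinity with $p$. We split

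$$\sum_{t\in I}\eta_tu_t=\sum_{k\in I'}a_k\bar u_k+\sum_{k\in I'}a_k(u_{\tau_k}-\bar u_k).$$

The first term equals $\sum\bar\eta_tu_t$ over the interval $\bigcup_{k\in I'}P_k$, whose $\bar\eta$-mass is at most $L$. By Birkhoff's theorem and Lemma 3, it tends to zero almost surely, uniformly in $I$.

For the second term, write $I'$ as a union of complete cells and at most two partial cells. By the Cauchy–Schwarz inequality, the complete cells contribute at most
$$\sqrt L\,\Big(\sum_{C\subset I'}\frac{|Z_C[u]|^2}{a(C)}\Big)^{1/2},$$
which tends to zero uniformly in $I$. The partial cells contribute at most $4a_1/q+o(1)$. As $q$ is arbitrary, $\eta$ averages $u$ almost surely. Theorem 1(b) finishes the proof. □

## 5 Growth Analysis of Universal Step Sizes

Throughout this section $\eta$ is almost surely universal. Cut $\mathbb N$ into consecutive *windows* $I_1,I_2,\dots$, each as short as possible subject to $\eta(I_j)\ge1$. Then $\eta(I_j)\le1+1/\mu$. Let $w_j(t)=\eta_t/\eta(I_j)$ on $I_j$ and $w_j(t)=0$ elsewhere, and put $\hat w_j(\alpha)=\sum_tw_j(t)e(t\alpha)$. We attach three numbers to each window:

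- $\ell_j=|I_j|$, its length;
- $s_j$, the least length of an integer interval with $w_j$-mass at least $1/2$;
- $n_j$, the number of its nonzero steps.

Clearly $s_j\le\ell_j$. Since $\eta_t\to0$, both $s_j$ and $n_j$ tend to infinity. By Theorem 1(a),

$$\hat w_j(\alpha)\to0\qquad\text{for every }\alpha\notin\mathbb Z.\tag{5.1}$$

We need the following case of Bourgain's entropy criterion [4, Proposition 2].

**Theorem A.** *Let $S_j$ be convolution operators on $\mathbb T$ given by finitely supported probability measures. Suppose that $S_jF$ converges almost everywhere for every $F\in L^\infty(\mathbb T)$. Then for each $\delta>0$ there is an integer $R$ such that, whenever $\|F\|_2\le1$, the set $\{S_jF\}$ has no $R$ elements at mutual $L^2$ distances greater than $\delta$.*

**Lemma 5.** *There is an integer $R\ge2$ with the following property. For no probability measure $\nu$ on $\mathbb T$ are $R$ of the functions $\hat w_j$ at mutual $L^2(\nu)$ distances greater than $1/25$.*

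*Proof.* Fix an irrational $\gamma$ and let $S_jF(x)=\sum_tw_j(t)F(x+t\gamma)$. By Theorem 1(b), $S_jF\to\int F$ almost everywhere for bounded $F$. Take $R$ from Theorem A with $\delta=1/25$.

For distinct integers $m_1,\dots,m_N$, the function $F(x)=N^{-1/2}\sum_ie(m_ix)$ has norm one, and
$$\|S_jF-S_{j'}F\|_2^2=\frac1N\sum_{i=1}^N|\hat w_j(m_i\gamma)-\hat w_{j'}(m_i\gamma)|^2.$$
So the claim holds for the uniform measures on the sets $\{m_i\gamma\}$. These measures are weakly dense among all probability measures, and the $\hat w_j$ are continuous. The claim therefore holds for every $\nu$. □

We keep this $R$ fixed from now on. The next lemma says that only boundedly many windows can share a time scale.

**Lemma 6.** *For all positive integers $A$ and $x$, fewer than $(2A+1)R$ indices $j$ satisfy $s_j\le x\le A\ell_j$.*

*Proof.* Suppose otherwise. List these indices in increasing order and keep every $(2A+1)$-th one, obtaining $R$ windows. Between any two kept windows lie at least $2A$ windows of length at least $x/A$, and hence at least $2x$ integers.

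Let $\phi=(2x)^{-1/2}\mathbf 1_{[0,2x)}$ on $\mathbb Z$. For the kept windows, the functions $w_j*\phi$ have disjoint supports. Since $s_j\le x$, each is at least $\frac12(2x)^{-1/2}$ at $x$ or more points, so its squared $\ell^2$ norm is at least $1/8$. Their mutual distances are therefore at least $1/2$.

By Parseval's identity, this contradicts Lemma 5 for the probability measure $d\nu=|\hat\phi|^2d\alpha$. □

To measure how strongly a frequency affects a window, define, for real $\alpha$,
$$d_j(\alpha)=\big(1-|\hat w_j(\alpha)|^2\big)^{1/2}=\Big(\frac12\sum_{t,t'}w_j(t)w_j(t')\,|e((t-t')\alpha)-1|^2\Big)^{1/2}.$$
The second expression shows that $d_j$ is even and subadditive, and that

$$d_j(\alpha)\le5\ell_j|\alpha|.\tag{5.2}$$

**Lemma 7.** *If $s_j\ge2$, then there is $\beta_j\in[0,4/s_j]$ with $d_j(\beta_j)\ge1/2$.*

*Proof.* We average
$$|\hat w_j(\beta)|^2=\sum_{t,t'}w_j(t)w_j(t')\cos2\pi(t-t')\beta$$
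over $\beta\in[0,4/s_j]$. For fixed $t$, the integers $t'$ with $2|t-t'|\le s_j-2$ form an interval of length less than $s_j$. Such pairs therefore have total weight less than $1/2$.

All other pairs have $|t-t'|\ge(s_j-1)/2\ge s_j/4$. For them the mean of the cosine is at most $1/(2\pi)<1/4$. Hence $|\hat w_j(\beta)|^2\le3/4$ for some $\beta$ in the interval. □

A frequency that is almost trivial at all $n_j$ update times of a window has small $d_j$. The next lemma shows that, for frequencies near zero, it suffices to test a small fraction of those times. This is what excludes the endpoint $\theta=1/2$.

**Lemma 8.** *Let $0<\epsilon,\zeta<1$. There are $b>0$ and $j_0$ such that each $j\ge j_0$ admits a set $E_j\subset I_j$ with $|E_j|\le\epsilon n_j$ and the following property:*

$$|\alpha|\le b\ \text{ and }\ |e(t\alpha)-1|\le\zeta\text{ for all }t\in E_j\quad\Longrightarrow\quad d_j(\alpha)^2\le8\zeta.$$

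*Proof.* Let $\psi(x)=\sum_lc_le(lx)$ be a smooth nonnegative function on $\mathbb T$ with integral one, supported in an arc of length $\epsilon$. Its constant coefficient is one, and $|c_l|\le1$ for all $l$. Choose $D\ge1$ with $\sum_{|l|>D}|c_l|\le\zeta/2$.

By (5.1), the closed sets
$$\Big\{\gamma\in\Big[\frac1{4D},\frac1{2D}\Big]:\ |\hat w_j(l\gamma)|\le\frac{\zeta}{4D}\ \text{ for }1\le l\le D\text{ and }j\ge p\Big\},\qquad p\in\mathbb N,$$
cover $[1/(4D),1/(2D)]$. By Baire's theorem, one of them, say with $p=j_0$, contains an interval $[\gamma-b,\gamma+b]$. Writing $l\gamma+\alpha=l(\gamma+\alpha/l)$, and using complex conjugation for negative $l$, we get

$$|\hat w_j(l\gamma+\alpha)|\le\frac\zeta{4D}\qquad\text{for }1\le|l|\le D,\ |\alpha|\le b,\ j\ge j_0.\tag{5.3}$$

Fix $j\ge j_0$. For $x\in\mathbb T$ put $v(t)=w_j(t)\psi(t\gamma-x)\ge0$. The mean over $x$ of the size of the support of $v$ is at most $\epsilon n_j$. Choose $x$ for which this size is at most $\epsilon n_j$, and let $E_j$ be the support. Since
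$$\hat v(\alpha)=\sum_lc_le(-lx)\hat w_j(l\gamma+\alpha),$$
inequality (5.3) gives $|\hat v(\alpha)-\hat w_j(\alpha)|\le\zeta$ for $|\alpha|\le b$. In particular, $|\hat v(0)-1|\le\zeta$.

If also $|e(t\alpha)-1|\le\zeta$ on $E_j$, then $|\hat v(\alpha)-\hat v(0)|\le\zeta(1+\zeta)$. Hence $|\hat w_j(\alpha)-1|\le4\zeta$, and so $d_j(\alpha)^2\le8\zeta$. □

We can now prove the central estimate.

**Lemma 9.** *As $n\to\infty$, we have $\#\{j:n_j\le n\}=o(n)$.*

*Proof.* Set
$$\delta=\frac1{8R},\qquad A=320R,\qquad\zeta=\frac{\delta^2}8,\qquad Q=\lceil2\pi/\zeta\rceil.$$
These constants depend only on $R$. Fix $0<\epsilon<1$, and take $b$ and $j_0$ from Lemma 8. Increase $j_0$ so that $s_j\ge\max(2,8/b)$ for $j\ge j_0$. Consider the finite set $\mathcal J=\{j\ge j_0:n_j\le n\}$.

*Step 1: a chain of separated scales.* Select $j\in\mathcal J$ with the least $\ell_j$, and delete every $j'$ with $s_{j'}\le A\ell_j$, including $j$ itself. The deleted indices satisfy $s_{j'}\le A\ell_j\le A\ell_{j'}$. By Lemma 6 there are fewer than $(2A+1)R$ of them. Repeat this until nothing remains.

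Relabel the selected windows $1,\dots,N$ in the order of selection. Then

$$|\mathcal J|\le(2A+1)RN,\qquad s_{i+1}>A\ell_i\ge As_i.\tag{5.4}$$

Take $\beta_i$ from Lemma 7. By a *signed sum* we mean a sum $\sum_i\omega_i\beta_i$ with $\omega_i\in\{0,\pm1\}$. From (5.4) we have $\sum_{i'\ge i}\beta_{i'}\le8/s_i$. So every signed sum has modulus at most $b$. By (5.2), a signed sum $\alpha$ that involves only indices greater than $i$ satisfies

$$d_i(\alpha)\le40/A=\delta.\tag{5.5}$$

*Step 2: frequencies that each affect one chosen window.* Let $m=\lfloor N/R\rfloor$ and suppose, for a contradiction, that

$$2^m>Q^{R\epsilon n}.\tag{5.6}$$

Split $1,\dots,Rm$ into $R$ consecutive groups of size $m$. We construct an index $i_r$ in the $r$-th group, and a signed sum $\alpha_r$ over that group, such that

$$d_{i_r}(\alpha_r)\ge\tfrac12-\delta,\qquad d_{i_{r'}}(\alpha_r)\le\delta\quad\text{for }r'\ne r.\tag{5.7}$$

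We proceed downward from $r=R$. Suppose that $i_{r+1},\dots,i_R$ have been chosen. The set $E=\bigcup_{r'>r}E_{i_{r'}}$ has at most $R\epsilon n$ elements.

Divide the unit circle into $Q$ equal arcs. For each subset $H$ of the $r$-th group and each $t\in E$, record the arc that contains $e(t\sum_{i\in H}\beta_i)$. By (5.6), two distinct subsets have the same record. Let $\alpha_r$ be the difference of their sums, and let $i_r$ be the least index in their symmetric difference.

We have $|e(t\alpha_r)-1|\le\zeta$ on $E$, so Lemma 8 gives $d_{i_{r'}}(\alpha_r)\le\delta$ for $r'>r$. For $r'<r$ the same bound follows from (5.5), whichever indices are chosen later. Finally, $\alpha_r$ equals $\pm\beta_{i_r}$ plus a signed sum over larger indices. Lemma 7, (5.5) and subadditivity give the first inequality in (5.7).

*Step 3: the contradiction.* Let $\omega_1,\dots,\omega_R$ be independent and uniform on $\{0,1\}$, and let $\nu$ be the law of $\alpha=\sum_r\omega_r\alpha_r$ modulo one. By (5.7) and subadditivity,
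$$d_{i_r}(\alpha)\le\tfrac18\quad\text{if }\omega_r=0,\qquad d_{i_r}(\alpha)\ge\tfrac38\quad\text{if }\omega_r=1.$$

If $\omega_r\ne\omega_{r'}$, then $|\hat w_{i_r}(\alpha)|^2$ and $|\hat w_{i_{r'}}(\alpha)|^2$ differ by at least $1/8$. Hence $|\hat w_{i_r}(\alpha)-\hat w_{i_{r'}}(\alpha)|\ge1/16$. For $r\ne r'$ this event has probability $1/2$. So the $R$ functions $\hat w_{i_r}$ have mutual $L^2(\nu)$ distances at least $1/(16\sqrt2)>1/25$, contrary to Lemma 5.

Thus (5.6) is false, and $N\le R(1+R\epsilon n\log_2Q)$. By (5.4),
$$\limsup_{n\to\infty}\frac{\#\{j:n_j\le n\}}n\le(2A+1)R^3\epsilon\log_2Q.$$
Since $\epsilon$ is arbitrary, the lemma follows. □

**Proof of Theorem 4.** Let $J$ be the number of windows contained in $[1,T]$. Then $J\to\infty$ as $T\to\infty$, and $\Gamma_T\le(J+1)(1+1/\mu)$.

For each $j\le J$, the interval $[s_j,2\ell_j]$ contains a power of two not exceeding $2T$. Lemma 6 with $A=2$ therefore gives $J\le5R(2+\log_2T)$. This proves the first bound.

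Next, $\sum_{j\le J}n_j\le U_T$. So at least $J/2$ of these windows satisfy $n_j\le n$, where $n=2U_T/J$. Since $J\to\infty$ and $n_j\to\infty$, we must have $n\to\infty$. Lemma 9 now gives $J/2=o(U_T/J)$, that is, $J=o(\sqrt{U_T})$. This proves the second bound. □
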